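# How Many Atoms Does Task-Driven Dictionary Learning Save?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Linear models applied to sparse codes are widely used for regression and classification, and experiments indicate that they need far fewer atoms when the dictionary is tuned to the task. The size of this saving does not seem to have been studied. In this paper, we quantify it for smooth functions of signals in $\mathbb R^m$ that have one constant coordinate. With Lasso codes, a dictionary chosen independently of the target needs of the order of $\varepsilon^{-(m-1)/2}$ atoms to guarantee a root-mean-square error $\varepsilon$, even for quadratic targets. A task-driven dictionary fits any quadratic with $\varepsilon^{-\sqrt m+O(1)}$ atoms, and no strongly convex target admits a better exponent. For targets with $r$ bounded derivatives, the task-driven exponent is asymptotic to $m/r$. Any positive ridge term changes the picture: with the elastic net, supervision lowers the exponent by at most an absolute constant.

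**Index Terms**—Lasso, elastic net, dictionary learning, approximation rates, curse of dimensionality.

## 1 Introduction

Sparse decompositions over a learned dictionary were introduced as models of natural signals [1] and later adopted as features for prediction [2]. Mairal, Bach and Ponce [3] proposed to learn the dictionary together with the predictor, an approach they call *task-driven* dictionary learning. On MNIST, they report an error of 0.96% with supervised dictionaries of 50 atoms, against 2.36% with unsupervised dictionaries of 300 atoms.

This raises a basic question: how many atoms can supervision save? The gain could be a constant factor, obtained by placing atoms where the task is hardest. It could also be a change in the rate of approximation. We show that the answer depends on the ridge term of the encoder, which is introduced in [3] for stability and set to zero in most experiments there.

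Existing analyses of the model [4], [5] concern generalization and robustness. Approximation rates are known for other encoders. The closest work is the local coordinate coding of Yu, Zhang and Gong [6], which approximates twice differentiable functions of $n$ variables with $O(\varepsilon^{-n/2})$ anchor points chosen without labels. Its authors argue that locality is what makes sparse codes useful, and [7] improves the approximation by adding features. Mueller et al. [8] show that a locality penalty produces codes supported on Delaunay simplices. Dasgupta and Tosh [9] obtain first-order rates for random winner-take-all codes. In all these results, the encoder is independent of the target, and the exponent of $1/\varepsilon$ is proportional to the ambient or intrinsic dimension. We find that the plain Lasso does much better once its dictionary depends on the target, and that it must give up locality to do so.

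Several of our tools are borrowed. Obtaining triangulations from a convex lifting is classical [10]. Differences of maxima of affine functions are used to represent functions by maxout networks [11] and by parametric linear programs [12]. Counting affine pieces is a standard source of lower bounds for neural networks [13]. To our knowledge, the construction of Lemma 4 and the volume argument behind Proposition 2 are new.

### 1.1 Contributions

- We determine the optimal size of a Lasso dictionary that does not depend on the task, and show that smoothness beyond second order does not reduce it.
- We show that task-driven Lasso dictionaries escape this saturation. For quadratic targets, their optimal exponent is the square root of the dimension, up to an additive $3/2$.
- We show that a single elastic-net dictionary is nearly optimal for a whole class of tasks, however small the ridge parameter is.

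### 1.2 Notation

The entries of a vector $x$ are written $x[i]$, its Euclidean norm $|x|$, and $t_+=\max(t,0)$. Signals have dimension $m=n+1\ge2$, with entries indexed from $0$ to $n$. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ refer to sufficiently small $\varepsilon$. Their constants may depend on $m$, the regularization parameters, and the target or class of targets, but not on $\varepsilon$ or the dictionary.

Section 2 recalls the model, Section 3 formalizes the question, and Section 4 answers it. The proofs are in the Appendix.

## 2 Prediction from Sparse Codes

Given $D=[d_1,\dots,d_p]$ in $\mathbb R^{m\times p}$, the code of a signal $x$ is

$$\alpha^\star(x,D)=\operatorname*{arg\,min}_{\alpha\in\mathbb R^p}\ \tfrac12|x-D\alpha|^2+\lambda_1\|\alpha\|_1+\tfrac{\lambda_2}{2}|\alpha|^2. \tag{1}$$

This is the Lasso when $\lambda_2=0$ and the elastic net [14] when $\lambda_2>0$. The regression formulation of [3] predicts a response by $w^\top\alpha^\star(x,D)$ under the square loss. The unsupervised approach chooses $D$ from the signals alone and then fits $w$. The task-driven approach fits both to the response.

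## 3 Proposed Formulation

### 3.1 Assumptions

We work under three assumptions.

**(A)** The signal is $x=(1,z)$, where $z$ is uniform on the closed unit ball $B$ of $\mathbb R^n$. The response is a bounded measurable function $f(z)$.

**(B)** The parameters $0<\lambda_1\le1/5$ and $\lambda_2\ge0$ are fixed.

**(C)** Dictionaries are *admissible*: their columns have norm at most one, and (1) has a unique solution for every $z\in B$.

Some normalization of the signals, as in (A), is necessary. For the Lasso, the code of $x+tD\alpha^\star$ is $(1+t)\alpha^\star$ for all $t\ge0$. The predictor is thus affine along a ray from every signal with a nonzero code, and cannot uniformly approximate a strongly convex function on an open subset of $\mathbb R^m$.

The range in (B) contains the typical value $\lambda_1=0.15$ of [3]. Uniqueness in (C) is automatic if $\lambda_2>0$. If $\lambda_2=0$, it holds for almost every $D$, simultaneously for all signals [15].

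### 3.2 Two Measures of Dictionary Size

The error of a dictionary on a target is

$$\operatorname{err}(f,D)=\min_{w\in\mathbb R^p}\Big(\mathbb E\big[(f(z)-w^\top\alpha^\star(x,D))^2\big]\Big)^{1/2}.$$

For a class $\mathcal F$ of targets, we compare two quantities.

- The *unsupervised size* $p_{\rm u}(\mathcal F,\varepsilon)$ is the least $p$ such that one dictionary with $p$ atoms has error at most $\varepsilon$ on every $f\in\mathcal F$.
- The *supervised size* $p_{\rm s}(\mathcal F,\varepsilon)$ is the least $p$ such that every $f\in\mathcal F$ has its own dictionary, with at most $p$ atoms and error at most $\varepsilon$.

Clearly $p_{\rm s}\le p_{\rm u}$. A lower bound on $p_{\rm u}$ applies to every way of choosing $D$ without labels, including minimization of the reconstruction cost.

For integers $r,q\ge2$, let $\mathcal F_r$ be the unit ball of $W^{r,\infty}(\mathbb R^n)$, the functions whose derivatives of order at most $r$ are bounded by one. Let $\mathcal P_q$ be the polynomials of degree at most $q$ with coefficients in $[-1,1]$. A target is *curved* if it is $C^2$ near some interior point of $B$ where its Hessian is positive or negative definite. An example is the energy $|z|^2$.

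## 4 Approximation Rates

Table 1 summarizes the results.

**Table 1.** Exponent of $1/\varepsilon$ in the required number of atoms.

| Targets | Lasso, $p_{\rm u}$ | Lasso, $p_{\rm s}$ | Elastic net, $p_{\rm u}$ and $p_{\rm s}$ |
|---|---|---|---|
| $\mathcal P_2$ | $n/2$ | in $[\sqrt m-\frac32,\ \sqrt m+\frac32]$ | in $[\frac12-\frac1{2m},\ \frac12]$ |
| $\mathcal F_r$ | $n/2$ | in $[\frac nr,\ \frac nr+5n^{1-1/r}]$ | in $[\frac nr,\ \frac nr+6]$ |

### 4.1 Unsupervised Lasso Dictionaries

The Lasso can imitate piecewise affine interpolation on a triangulation. Conversely, if its code both predicts a curved target and permits a linear reconstruction of the signal, then each atom is useful only in one small ball. This gives our first result.

**Proposition 1 (Saturation without supervision).** *Assume (A), (B), (C) and $\lambda_2=0$. For all $r,q\ge2$,*

$$p_{\rm u}(\mathcal F_r,\varepsilon)\asymp p_{\rm u}(\mathcal P_q,\varepsilon)\asymp\varepsilon^{-n/2}.$$

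*Moreover, for a curved target $f$, each of the following conditions forces $p\gtrsim\varepsilon^{-n/2}$:*

1. *$\operatorname{err}(f,D)\le\varepsilon$, and $\operatorname{err}(x[i],D)\le\sqrt\varepsilon$ for $i=0,\dots,n$.*
2. *For some $w$, $|f-w^\top\alpha^\star|\le\varepsilon$ everywhere on $B$.*

### 4.2 Task-Driven Lasso Dictionaries

A smaller dictionary must therefore give up accurate reconstruction, and accept larger errors on a small set of signals. The task-driven objective allows both.

Our construction triangulates only $k$ coordinates of $z$. This makes $k+1$ atoms active, one near each vertex of a simplex, and each is selected by looking at its own block of about $n/k$ other coordinates. The difficulty is that the prediction averages the weights of these atoms. Each weight must be close to the whole target, although its atom sees only one block.

We therefore provide slightly displaced copies of each atom, one for each possible value of the sum over all blocks. The displacements make the Lasso select the correct value at every vertex. The total count is about $\varepsilon^{-k/2}\cdot\varepsilon^{-n/(2k)}\cdot\varepsilon^{-1}$, which is smallest for $k\approx\sqrt n$. Our main result shows that this trade-off is unavoidable.

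**Proposition 2 (Square-root law).** *Assume (A), (B), (C) and $\lambda_2=0$. Then*

$$\varepsilon^{-(\sqrt m-3/2)}\ \lesssim\ p_{\rm s}(\mathcal P_2,\varepsilon)\ \lesssim\ \varepsilon^{-(\sqrt m+3/2)}.$$

*The lower bound holds for every individual curved target.*

Supervision thus improves the exponent whenever $m\ge11$. It also follows that dictionary sizes do not add across tasks. A bounded number of atoms suffices to reconstruct $x$ linearly, since interpolation on a fixed triangulation reproduces affine functions. Predicting $|z|^2$ takes $\varepsilon^{-\sqrt m+O(1)}$ atoms. Doing both with one dictionary takes $\varepsilon^{-(m-1)/2}$.

The same construction applies to arbitrary smooth targets.

**Proposition 3 (No saturation with supervision).** *Assume (A), (B), (C) and $\lambda_2=0$. For every $r\ge2$,*

$$\frac{\varepsilon^{-n/r}}{\log(1/\varepsilon)}\ \lesssim\ p_{\rm s}(\mathcal F_r,\varepsilon)\ \lesssim\ \varepsilon^{-n/r-5n^{1-1/r}}.$$

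For fixed $r$ and large $n$, supervision therefore divides the exponent by $r/2+o(1)$. Taking $r=\lfloor\log n/\log\log n\rfloor$ gives the sublinear exponent $O(n\log\log n/\log n)$ for every $C^\infty$ target.

### 4.3 Extension to the Elastic Net

A ridge term lets arbitrarily many similar atoms be active together. A tight cluster of atoms then behaves like a layer of rectified linear units, and need not be adapted to the target.

**Proposition 4 (The ridge term replaces supervision).** *Assume (A), (B), (C) and $\lambda_2>0$. For all $q,r\ge2$,*

$$\varepsilon^{-\frac12+\frac1{2m}}\lesssim p_{\rm s}(\mathcal P_q,\varepsilon)\le p_{\rm u}(\mathcal P_q,\varepsilon)\lesssim\varepsilon^{-1/2},$$

$$\frac{\varepsilon^{-n/r}}{\log(1/\varepsilon)}\lesssim p_{\rm s}(\mathcal F_r,\varepsilon)\le p_{\rm u}(\mathcal F_r,\varepsilon)\lesssim\varepsilon^{-n/r-6}.$$

For $m\ge5$ and small $\varepsilon$, one elastic-net dictionary thus fits all of $\mathcal P_2$ with fewer atoms than any Lasso dictionary needs for $|z|^2$ alone.

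## 5 Conclusion

We have measured the benefit of supervision in terms of dictionary size. For the Lasso, it lowers the exponent from $(m-1)/2$ to $\sqrt m+O(1)$ on quadratic targets, and removes the saturation at second order. For the elastic net, it lowers the exponent by at most a constant. The ridge term therefore affects what the model can represent, as well as its stability.

These results concern approximation only. The constants depend on the dimension, our dictionaries are nearly degenerate, and we do not claim that stochastic gradient descent or reconstructive learning finds them. The additive gaps in Table 1 remain open, as does the case of signals normalized to the unit sphere.

## Appendix: Proofs and Lemmas

A vector $\alpha$ solves (1) if and only if its residual $u=x-D\alpha$ satisfies

$$d_j^\top u=\lambda_1\operatorname{sign}(\alpha[j])+\lambda_2\alpha[j]\ \text{ if }\alpha[j]\ne0,\qquad |d_j^\top u|\le\lambda_1\ \text{ otherwise} \tag{2}$$

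(see [3, Lemma 1]). Comparison with $\alpha=0$ gives, for $z\in B$,

$$|u|\le\sqrt2,\qquad\|\alpha^\star\|_1\le1/\lambda_1. \tag{3}$$

A *cell* is the set of $z\in B$ whose code has a given sign vector. Conditions (2) are preserved by convex combinations of pairs $(x,\alpha)$ with the same signs. Hence cells are convex and $\alpha^\star$ is affine on each cell. It is also affine on the closure, because a limit of solutions is a solution.

If $\lambda_2=0$, the active atoms are linearly independent. Otherwise, a small move along a linear dependence would preserve (2) and contradict uniqueness.

In the upper bounds it suffices to reach error $O(\varepsilon)$, since $\varepsilon$ can be rescaled.

### A.1 Lower Bounds from the Geometry of Cells

For a curved target $f$, fix a closed ball $B_0$ in the interior of $B$ on which $\nabla^2f\succeq\mu I$ with $\mu>0$, replacing $f$ by $-f$ if needed.

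**Lemma 1 (Accuracy forces small cells).** *Let $\lambda_2\ge0$, and let a function $E\ge|f-w^\top\alpha^\star|$ have mean $O(\varepsilon)$ on $B$. There is a family of cells of positive volume, called good cells, whose total volume is $\gtrsim1$ and such that:*

- *each lies in $B_0$ and has diameter at most $\ell=C\sqrt\varepsilon$, for a constant $C$;*
- *the mean of $E$ on each is $O(\varepsilon)$.*

*Proof.* Let $R$ be a cell, $K=R\cap B_0$ and $g=f-w^\top\alpha^\star$. For $a,b,z\in K$, strong convexity gives

$$g\Big(\frac{z+a}2\Big)+g\Big(\frac{z+b}2\Big)-2g\Big(\frac z2+\frac{a+b}4\Big)\ge\frac{\mu}{16}|a-b|^2. \tag{4}$$

As functions of $z$, the three arguments are homotheties of ratio $1/2$ from $K$ into $K$. If $K$ has positive volume, averaging over $z$ yields

$$\mu\operatorname{diam}(K)^2\le2^{n+6}\operatorname{mean}_K(E).$$

Let $B_1$ be the ball concentric with $B_0$ and of half its radius. For a large enough constant $C_1$, the sets $K$ with $\operatorname{mean}_K(E)>C_1\varepsilon$ have total volume at most $\operatorname{vol}(B_1)/2$. Call the remaining cells good if they meet $B_1$ in positive volume. They cover at least half of $B_1$, and for each of them $K$ has diameter $O(\sqrt\varepsilon)$. Thus $K$ does not reach the boundary of $B_0$, and convexity gives $R=K$. ∎

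**Lemma 2 (Single-atom points).** *Let $\lambda_2=0$. If atom $j$ is active on a good cell $R$, then $\overline R$ contains a point whose code has support $\{j\}$.*

*Proof.* After changing the signs of atoms, assume that codes on $R$ are positive on their support $\Lambda$. Fix a point of $R$, with code $\alpha$ and residual $u$, and set

$$P=\Big\{\beta\in\mathbb R^\Lambda:\ \beta\ge0,\ \sum_{i\in\Lambda}\beta[i]\,d_i[0]=1-u[0]\Big\}.$$

By (2), each $\beta\in P$ solves the Lasso for the signal $u+D_\Lambda\beta$, whose entry of index $0$ equals one. Vectors on the half-open segment $[\alpha_\Lambda,\beta)$ are strictly positive, so the corresponding points $z$ belong to $R$ as long as they stay in $B$. Since $R\subset B_0$, they never leave $B$. Hence every $\beta\in P$ is the code of a point of $\overline R$.

By (3), $P$ is bounded, so no nonzero $\beta\ge0$ satisfies $\sum_i\beta[i]d_i[0]=0$. The numbers $d_i[0]$, $i\in\Lambda$, are therefore nonzero and share one sign. This is the sign of $1-u[0]$, because $\alpha_\Lambda\in P$. Thus $P$ meets every positive coordinate axis. ∎

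*Proof of the lower bounds in Proposition 1.* Under condition 1, let the rows of $W\in\mathbb R^{m\times p}$ be the weights predicting the entries of $x$. Apply Lemma 1 with

$$E=|f-w^\top\alpha^\star|+\sqrt\varepsilon\,|x-W\alpha^\star|.$$

On a good cell $R$, the affine map $A=x-W\alpha^\star$ has mean norm $O(\sqrt\varepsilon)$. Averaging the identity $A(a)=2A(\frac{z+a}2)-A(z)$ over $z\in R$ shows that $|A|=O(\sqrt\varepsilon)$ everywhere on $\overline R$.

At the point given by Lemma 2, $x$ is thus within $O(\sqrt\varepsilon)$ of a multiple of the column $W_j$. Since $x[0]=1$, we get $W_j[0]\ne0$ and $x=W_j/W_j[0]+O(\sqrt\varepsilon)$. All good cells using atom $j$ therefore lie in one ball of radius $O(\sqrt\varepsilon)$. Counting the cell with zero code as well, we obtain $(p+1)\varepsilon^{n/2}\gtrsim1$.

On $B$, the classes $\mathcal F_r$ and $\mathcal P_q$ contain fixed positive multiples of $|z|^2$ and of each $x[i]$. The lower bounds on $p_{\rm u}$ follow.

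Under condition 2, inequality (4) shows that every cell, even one of volume zero, meets $B_0$ in a set of diameter $O(\sqrt\varepsilon)$. By Lemma 2, the closure of each good cell with nonzero code meets one of the at most $2p$ single-atom cells inside $B_0$. Hence $(2p+1)\varepsilon^{n/2}\gtrsim1$. ∎

*Proof of the lower bound in Proposition 2.* Apply Lemma 1 with $E=|f-w^\top\alpha^\star|$. Supports have at most $m$ elements, and the cell with zero code has volume $O(\ell^n)$ if it is good. So for some $s\in\{1,\dots,m\}$, the union $G$ of the interiors of good cells with $s$ active atoms has volume $\gtrsim1$.

Let $\mathcal C=\{u:\|D^\top u\|_\infty\le\lambda_1\}$. For $u'\in\mathcal C$, conditions (2) give

$$(x-u)^\top(u'-u)=\alpha^{\star\top}D^\top u'-\lambda_1\|\alpha^\star\|_1\le0,$$

so $u$ is the projection of $x$ onto $\mathcal C$. Let $v(z)$ consist of the last $n$ entries of $D\alpha^\star=x-u$. Then $v$ is bounded on $B$, is 1-Lipschitz, and is the gradient of the convex function $z\mapsto\frac12\operatorname{dist}((1,z),\mathcal C)^2$.

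Partition $\mathbb R^n$ into cubes $Q$ of side $\ell$. Let $G_Q=\{z\in G:v(z)\in Q\}$, and let $p_Q$ be the number of atoms active somewhere on $G_Q$. We establish three estimates.

First, if atom $j$ is active at $z\in G$, Lemma 2 places $v(z)$ within $\ell$ of the span of $(d_j[1],\dots,d_j[n])$. As $v$ is bounded, each atom is counted in $O(1/\ell)$ cubes. Thus

$$\sum_Qp_Q\lesssim p/\ell. \tag{5}$$

Second, $G_Q$ meets at most $(2p_Q)^s$ cells, each of diameter at most $\ell$. Thus

$$\operatorname{vol}(G_Q)\lesssim p_Q^s\,\ell^n. \tag{6}$$

Third, we claim that

$$\operatorname{vol}(G_Q)\lesssim\ell^{s-1}. \tag{7}$$

This is trivial for $s=1$, so let $k=s-1\ge1$. On a cell, (2) gives $D\alpha^\star=\Pi x+\text{constant}$, where $\Pi$ is the orthogonal projector onto the span of the $s$ active atoms. This span meets $\{x[0]=0\}$ in dimension at least $k$. On $G$, the Jacobian $J$ of $v$ is therefore positive semidefinite with at least $k$ eigenvalues equal to one. Its principal minors are nonnegative and satisfy $\sum_{|I|=k}\det J_{II}\ge1$.

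Fix $I$ and the coordinates $z_{I^c}$. The map $z_I\mapsto v_I$ is the gradient of a convex function, so its fibers are convex. A fiber containing a point of $G$ where $\det J_{II}>0$ is therefore a singleton. The change of variables formula now gives

$$\int\mathbf 1_{G_Q}\det J_{II}\,dz_I\le\ell^k.$$

Integrating over $z_{I^c}\in[-1,1]^{n-k}$ and summing over $I$ proves (7).

Finally, take the geometric mean of (6) and (7) with weights $1/s$ and $1-1/s$:

$$\operatorname{vol}(G_Q)\lesssim p_Q\,\ell^{(n+(s-1)^2)/s}=p_Q\,\ell^{\,s+m/s-2}.$$

Summing over $Q$ and using (5), we get

$$1\lesssim p\,\ell^{\,s+m/s-3}\le p\,\ell^{\,2\sqrt m-3}.$$

Since $\ell=C\sqrt\varepsilon$, this is the claim. ∎

### A.2 Constructions for the Lasso

In this subsection $\lambda_2=0$. Fix $1\le k\le n$ and write $z=(\xi,\zeta)\in\mathbb R^k\times\mathbb R^{n-k}$.

**Lemma 3 (The Lasso imitates linear programs).** *Let $\xi_1,\dots,\xi_p\in\mathbb R^k$ have norm at most $1.1$, and let $c_1,\dots,c_p$ be affine functions of $\zeta$. Consider the program*

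$$\max_{\beta\ge0}\ \sum_j\beta[j]c_j(\zeta)\quad\text{s.t.}\quad\sum_j\beta[j]=1,\quad\sum_j\beta[j]\xi_j=\xi. \tag{8}$$

*There are admissible dictionaries $D_\delta$ such that, for every $z\in B$ at which (8) is feasible, every limit point of $4\lambda_1\alpha^\star(x,D_\delta)$ as $\delta\downarrow0$ solves (8).*

*Proof.* Let $D_0$ have columns $2\lambda_1(1,2\xi_j,0)$, whose norms are at most $0.4\sqrt{5.84}<1$. Set $u=(1/2,0,\zeta)$, so that $D_0^\top u=\lambda_1\mathbf 1$. Up to an additive constant, the Lasso objective for $D_0$ is

$$L_0(\alpha)=\tfrac12|x-u-D_0\alpha|^2+\lambda_1(\|\alpha\|_1-\mathbf 1^\top\alpha).$$

Its minimizers are exactly the vectors $\alpha$ for which $4\lambda_1\alpha$ is feasible in (8).

Choose a matrix $\Delta$ with $\Delta^\top u=(c_j(\zeta))_j$ for all $\zeta$. Since uniqueness holds for almost every dictionary, we can choose an admissible $D_\delta=D_0+\delta\Delta+O(\delta^2)$. On the bounded set (3), and up to the same constant, its objective is

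$$L_0-\delta L_1+O(\delta^2),\qquad L_1(\alpha)=(x-D_0\alpha)^\top\Delta\alpha.$$

Limit points of its minimizers $\alpha_\delta$ therefore minimize $L_0$. For any minimizer $\alpha$ of $L_0$, the optimality of $\alpha_\delta$ and the inequality $L_0(\alpha_\delta)\ge L_0(\alpha)$ give $L_1(\alpha_\delta)\ge L_1(\alpha)-O(\delta)$. On minimizers of $L_0$, we have $L_1(\alpha)=\sum_j\alpha[j]c_j(\zeta)$, which proves the lemma. ∎

The hyperplanes $\xi[i]\in h\mathbb Z$ and $\xi[i]-\xi[i']\in h\mathbb Z$ cut $\mathbb R^k$ into simplices of diameter $h\sqrt k$, forming the Freudenthal triangulation. Let $\mathcal T_h$ consist of the $O(h^{-k})$ simplices that meet the unit ball. We always take $h\sqrt k\le0.1$.

Let $\Phi(\xi)$ be the sum of the distances from $\xi$ to those hyperplanes that meet the ball of radius two. On each $\sigma\in\mathcal T_h$, the function $\Phi$ equals an affine function $\Phi_\sigma$, and $\Phi>\Phi_\sigma$ outside $\sigma$.

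*Proof of the upper bounds in Proposition 1.* Take $k=n$ and $h=\sqrt\varepsilon$. Let the $\xi_j$ be the vertices of $\mathcal T_h$, and set $c_j=-\Phi(\xi_j)$. For $\xi\in\sigma$, the objective of (8) is at most $-\Phi_\sigma(\xi)$, with equality only for the barycentric coordinates of $\xi$ in $\sigma$.

By Lemma 3 and (3), $4\lambda_1\alpha^\star$ converges to these coordinates in $L^2(B)$. With $w[j]=4\lambda_1f(\xi_j)$, the predictor converges to the piecewise affine interpolant of $f$, uniformly over the class of targets. The interpolation error is $O(h^2)$, and the dictionary does not depend on $f$. ∎

The next lemma is the construction described in Section 4.2.

**Lemma 4 (Computing a sum of maxima).** *Let $s=k+1$, and let $\mathcal Q$ be a finite set of cubes of a regular grid covering the unit ball of $\mathbb R^{n-k}$. Suppose that on the interior of each $\sigma\times Q$, with $\sigma\in\mathcal T_h$ and $Q\in\mathcal Q$,*

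$$g(\xi,\zeta)=A(\xi)+S(\zeta),\qquad S=\sum_{i=1}^s\kappa[i]\,\phi_i,\qquad|S|\le H.$$

*Here $A$ is affine, $\kappa\in\{-1,1\}^s$, and each $\phi_i$ is a maximum of at most $M$ affine functions. The objects $A,\kappa,\phi_i$ may depend on $(\sigma,Q)$. Then, for $0<\varepsilon\le1$, some admissible dictionary satisfies*

$$\operatorname{err}(g,D)\le\varepsilon,\qquad p\le s\,|\mathcal T_h|\,|\mathcal Q|\,M\,(2H/\varepsilon+3).$$

*Proof.* *Step 1: the atoms.* Let $T=\varepsilon\mathbb Z\cap[-H-\varepsilon,H+\varepsilon]$. For each $(\sigma,Q)$ and $t\in T$, define

$$\gamma_t=\eta\big((H+2)\mathbf 1-t\kappa\big)\in\mathbb R^s,\qquad\rho_t=1-\mathbf 1^\top\gamma_t.$$

The entries of $\gamma_t$ are positive, and we take $\eta>0$ small enough that $\rho_t>0$.

Create one atom for each label $j=(\sigma,Q,i,a,t)$, where $a$ is one of the affine functions defining $\phi_i$. Let $\xi_j$ be the interior point of $\sigma$ with barycentric coordinates

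$$\pi_j=\rho_te_i+\gamma_t,$$

where $e_i$ is the $i$-th basis vector of $\mathbb R^s$. Write $o_Q$ for the center of $Q$, and set $\psi_Q(\zeta)=2o_Q^\top\zeta-|o_Q|^2$. In the interior of $Q$, we have $\psi_Q>\psi_{Q'}$ for every other cube $Q'$. For a large number $K$, take $c_j=Kc_j'+c_j''$, with

$$c_j'=\psi_Q(\zeta)-\Phi(\xi_j),\qquad c_j''=\rho_t\,a(\zeta)-\tfrac\eta2t^2,\qquad w[j]=4\lambda_1\big(A(\xi_j)+t\big).$$

*Step 2: a feasible point.* Call $z\in B$ *regular* if it is interior to some $\sigma\times Q$ and the barycentric coordinates $\theta$ of $\xi$ satisfy $\theta\ge\gamma_t$ for all $t\in T$. The volume of the other points tends to zero with $\eta$.

Fix a regular point, and let $t^\circ\in T$ be nearest to $S=S(\zeta)$. For each $i$, choose a function $a_i$ attaining $\phi_i(\zeta)$, and give the atom $(\sigma,Q,i,a_i,t^\circ)$ the mass $(\theta[i]-\gamma_{t^\circ}[i])/\rho_{t^\circ}$. These masses are nonnegative and sum to one, and the corresponding average of the $\pi_j$ is $\theta$. They define a feasible point $\beta^\circ$ of (8).

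*Step 3: selection of the region.* Every feasible $\beta$ satisfies

$$\sum_j\beta[j]c_j'\le\psi_Q(\zeta)-\Phi_\sigma(\xi).$$

Equality holds exactly when $\beta$ uses only atoms labelled by $(\sigma,Q)$, as $\beta^\circ$ does. The feasible polytope has finitely many vertices. So for all sufficiently large $K$, depending on $z$, every solution of (8) uses only these atoms, and maximizes $\sum_j\beta[j]c_j''$ among the feasible points that do so.

*Step 4: selection of the value.* Let $\phi=(\phi_1(\zeta),\dots,\phi_s(\zeta))$, so that $S=\kappa^\top\phi$. For an atom $j=(\sigma,Q,i,a,t)$,

$$
\begin{aligned}
c_j''&\le\rho_t\phi_i(\zeta)-\tfrac\eta2t^2\\
&=\pi_j^\top\phi-\eta(H+2)\mathbf 1^\top\phi+\tfrac\eta2S^2-\tfrac\eta2(t-S)^2.
\end{aligned}
$$

Write $t_j$ for the last entry of the label $j$. Since $\sum_j\beta[j]\pi_j=\theta$, it follows that

$$\sum_j\beta[j]c_j''\le C(z)-\frac\eta2\sum_j\beta[j](t_j-S)^2,$$

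where $C(z)$ does not depend on $\beta$. Equality holds for $\beta^\circ$. Every solution of (8) therefore satisfies

$$\sum_j\beta[j](t_j-S)^2\le(t^\circ-S)^2\le\varepsilon^2/4.$$

Its prediction is $\sum_j\beta[j](A(\xi_j)+t_j)=A(\xi)+\sum_j\beta[j]t_j$, which is within $\varepsilon/2$ of $g(z)$.

*Step 5: passage to a dictionary.* Apply Lemma 3. At every regular point,

$$\limsup_{K\to\infty}\ \limsup_{\delta\downarrow0}\ |w^\top\alpha^\star-g|\le\varepsilon/2.$$

By (3), the predictors are bounded independently of $\delta$, $K$ and $\eta$. Applying the reverse Fatou lemma twice along sequences, the same iterated upper limit of the mean squared error is at most $\varepsilon^2/4+o(1)$ as $\eta\to0$. It remains to choose $\eta$, then $K$, then $\delta$. ∎

We use the following consequence of Taylor's formula. A convex function on a bounded cube, with bounded Hessian and depending on at most $b$ variables, is within $O(\varepsilon)$ of the maximum of its $O(\varepsilon^{-b/2})$ tangent planes on a grid of mesh $\sqrt\varepsilon$.

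*Proof of the upper bound in Proposition 2.* Rotating $z$ and the atoms together leaves the problem unchanged. We may thus assume $f=\sum_if_i(z[i])$, where the $f_i$ are univariate quadratics with bounded coefficients.

Take $k=\lceil\sqrt n\,\rceil$ and $b=k-1$, so that $n-k\le kb$. Sort the coordinates of $\zeta$ according to whether $f_i''\ge0$, and cut them into at most $k$ consecutive blocks of size at most $b$. At most one block contains both types, and we split it in two. This gives at most $s=k+1$ blocks, on each of which the sum of the $f_i$ is convex or concave.

Approximate each block sum by a signed maximum of $O(\varepsilon^{-b/2})$ affine functions, and set any unused $\phi_i$ to zero. Use the single cube $[-1,1]^{n-k}$, take $h=\sqrt\varepsilon$, and let $A$ interpolate $\sum_{i\le k}f_i$ on each simplex. Lemma 4 gives error $O(\varepsilon)$ with

$$p\lesssim\varepsilon^{-k/2-b/2-1}=\varepsilon^{-(k+1/2)}\le\varepsilon^{-(\sqrt m+3/2)}.\qquad∎$$

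*Proof of the upper bound in Proposition 3.* Let $q=r-1$ and $\nu=n^{1-1/r}$. If $n^{1/r}<e$, then $5\nu\ge n$ and Proposition 1 suffices. Otherwise, set

$$L=\lfloor n^{1/r}/e\rfloor\ge\frac{n^{1/r}}{2e},\qquad s=2\binom{Lq}{q}\le2(eL)^q\le2\nu\le n,\qquad k=s-1.$$

Split the coordinates of $\zeta$ into $Lq$ groups of size at most $n/(Lq)+1$. A monomial of degree at most $q$ involves at most $q$ groups. Hence a polynomial of degree at most $q$ is a sum of $s/2$ polynomials, each depending on at most $b=n/L+q$ variables. Since $q\le e^{q-1}\le\nu/e$, we have

$$s+b/2\le\big(2+e+\tfrac1{2e}\big)\nu\le5\nu.$$

Take $h=\varepsilon$ and cubes $Q$ of side $\varepsilon^{1/r}$. Fix a point $\xi_\sigma$ in each simplex. On $\sigma\times Q$, the target is within $O(\varepsilon)$ of the Taylor polynomial of degree $q$ of $f(\xi_\sigma,\cdot)$ at $o_Q$, whose coefficients are bounded. Decompose this polynomial as above.

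Adding and subtracting a fixed multiple of the squared norm of its variables makes each summand a difference of two functions that are convex on $Q$, with bounded Hessians. Approximate these $s$ functions by maxima of tangent planes. Lemma 4, with $A=0$, gives error $O(\varepsilon)$ and

$$p\lesssim\varepsilon^{-k}\,\varepsilon^{-n/r}\,\varepsilon^{-b/2}\,\varepsilon^{-1}=\varepsilon^{-n/r-s-b/2}\le\varepsilon^{-n/r-5\nu}.\qquad∎$$

### A.3 Constructions for the Elastic Net

For $\lambda_2>0$, conditions (2) read

$$\alpha^\star[j]=\operatorname{sign}(d_j^\top u)\,(|d_j^\top u|-\lambda_1)_+/\lambda_2. \tag{9}$$

*Proof of the upper bounds in Proposition 4.* *Step 1: a cluster of atoms.* Fix a finite set $V\subset\mathbb R^n$ of vectors of norm at most $1/12$, on which no nonzero polynomial of degree at most $2q$ vanishes identically. For a large integer $N$, define

$$\delta=\frac{\lambda_2}{2\lambda_1|V|N},\qquad\rho_b=\frac1{1-\delta b/\lambda_1},\qquad d(v,b)=\rho_b\,(2\lambda_1,\delta v).$$

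The dictionary consists of the atoms $d(v,b)$, where $v\in V$ and $b$ ranges over the midpoints of the $2N$ equal subintervals of $[-1,1]$. Their norms are $2\lambda_1+o(1)<1$.

Write the residual as $u=(\frac12+\frac{\delta\tau}{2\lambda_1},\bar u)$, and set $t_v=\tau+v^\top\bar u$. Then $d(v,b)^\top u-\lambda_1=\rho_b\delta(t_v+b)$. By (9), the positive part of the coefficient of this atom is

$$\frac{\rho_b}{2\lambda_1|V|N}\,(t_v+b)_+. \tag{10}$$

We claim that $|t_v|\le1/2$ for all $v$ when $N$ is large. By (3), the numbers $t_v$ differ from one another, and from $\tau$, by less than $1/4$. Let $\Gamma(t)=\int_{-1}^1(t+b)_+\,db$, which equals $(1+t)^2/2$ on $[-1,1]$.

- If some $t_v>1/2$, then $u[0]>1/2$ and no coefficient is negative. The entry of index $0$ in $x=u+D\alpha^\star$ gives $1\ge\frac12+\Gamma(\frac14)-o(1)$, which is false.
- If some $t_v<-1/2$, then $u[0]<1/2$. Negative coefficients can only decrease that entry, so $1\le\frac12+\Gamma(-\frac14)+o(1)$, which is also false.

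This proves the claim. Consequently $d(v,b)^\top u=\lambda_1+o(1)$ for all atoms, and the code is exactly (10).

*Step 2: polynomials of the residual.* For $i\le2q$, the powers $t_v^i$, $v\in V$, span the homogeneous polynomials of degree $i$ in $(\tau,\bar u)$. Indeed, a nonzero linear form annihilating them would define a nonzero polynomial of degree at most $i$ vanishing on $V$. This is a classical argument for ridge functions [16].

Any polynomial $F(\tau,\bar u)$ of degree at most $2q$ with bounded coefficients can thus be written $\sum_vg_v(t_v)$, where the univariate polynomials $g_v$ have bounded coefficients. Multiply each $g_v$ by a fixed smooth cutoff, equal to one on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Then

$$g_v(t_v)=\int_{-1}^1g_v''(-b)(t_v+b)_+\,db=\frac1N\sum_bg_v''(-b)(t_v+b)_+ +O(N^{-2}).$$

The midpoint rule has this error because the integrand is Lipschitz, with bounded second derivative away from one point. By (10), the bounded weights $2\lambda_1|V|g_v''(-b)/\rho_b$ yield the prediction $F(\tau,\bar u)+O(N^{-2})$.

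*Step 3: the class $\mathcal P_q$.* The last $n$ entries of $x=u+D\alpha^\star$ give

$$z=\bar u+\frac{\delta}{2\lambda_1|V|}\sum_{v\in V}\frac{(1+t_v)^2}2\,v+O(N^{-2}).$$

For $f\in\mathcal P_q$, we therefore have $f(z)=F(\tau,\bar u)+O(N^{-2})$, with $F$ as in Step 2. Taking $N\asymp\varepsilon^{-1/2}$ proves the first upper bound.

*Step 4: the class $\mathcal F_r$.* Take $q=r$, $N=\lceil\varepsilon^{-6}\rceil$ and $K=2\varepsilon^{-3}$. Cover $B$ with $O(\varepsilon^{-n/r})$ grid cubes $Q$ of side $h=\varepsilon^{1/r}\ge\sqrt\varepsilon$, and define $o_Q$ and $\psi_Q$ as in Lemma 4. For each cube, use the atoms

$$d(v+2Ko_Q,\ b-K|o_Q|^2),$$

with $(v,b)$ as in Step 1. There are $O(\varepsilon^{-n/r-6})$ atoms, all of the form $(2\lambda_1,0)+O(\varepsilon^3)$. By (3), $|z-\bar u|=O(\varepsilon^3)$. Formula (10) holds with the corresponding factor $\rho=1+O(\varepsilon^3)$, and with $\tau$ replaced by $\tau_Q=\tau+K\psi_Q(\bar u)$. Also, $u[0]=\frac12+\frac{\delta\tau_Q}{2\lambda_1}+o(1)$.

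Suppose that $z\in Q$ is at distance at least $2h\varepsilon^2$ from the boundary of $Q$. Then $\bar u\in Q$ is at distance at least $h\varepsilon^2$ from it. For every other cube $Q'$,

$$\tau_Q-\tau_{Q'}=K\big(|\bar u-o_{Q'}|^2-|\bar u-o_Q|^2\big)\ge2Kh^2\varepsilon^2\ge4.$$

The first contradiction in Step 1 still applies, because the other clusters contribute nonnegative terms in that case. It gives $\tau_Q+v^\top\bar u\le1/2$ for all $v$. The other clusters then have no positive coefficient, so the second contradiction applies too. The code is therefore nonnegative and supported on the cluster of $Q$.

Choose the weights of this cluster by Step 2, taking for $F$ the Taylor polynomial of $f$ of degree $r-1$ at $o_Q$, evaluated at $\bar u$. The error at $z$ is $O(\varepsilon)$. The excluded points have volume $O(\varepsilon^2)$, and by (3) the predictor is bounded there. The root-mean-square error is thus $O(\varepsilon)$. Neither dictionary depends on $f$. ∎

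### A.4 Lower Bounds by Counting

*Proof of the remaining lower bounds in Propositions 3 and 4.* If $\lambda_2>0$, then by (9) the sign vector of the code is determined by the face containing $u$ in the arrangement of the hyperplanes $d_j^\top u=\pm\lambda_1$. There are thus $O(p^m)$ cells. Lemma 1, applied to $|z|^2$, gives $p^m\varepsilon^{n/2}\gtrsim1$. This is the lower bound for $\mathcal P_q$.

For $\mathcal F_r$, let $\lambda_2\ge0$. The pseudo-dimension of a class of functions $g$ is the largest $N$ for which some points $z_i$ and thresholds $y_i$ admit all $2^N$ patterns $(\mathbf 1_{g(z_i)>y_i})_{i\le N}$. We use two published results.

- A family of $J\ge1$ real polynomials of degree at most $q\ge1$ in $P$ variables realizes at most $(CqJ)^P$ sign vectors, where $C$ is an absolute constant. This is Warren's bound; see [17].
- For any class of pseudo-dimension at most $N$ on a cube in $\mathbb R^n$, the supremum over the unit ball of $W^{r,\infty}$ of the $L^2$ distance to the class is $\gtrsim N^{-r/n}$ [18].

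Fix $N$ points and thresholds, and a candidate sign vector $\chi$ for the code, with support $\Lambda$. Conditions (2) give the linear system

$$D_\Lambda^\top D_\Lambda\alpha_\Lambda=D_\Lambda^\top x-\lambda_1\chi_\Lambda\qquad\text{if }\lambda_2=0,$$

$$(\lambda_2I+D_\Lambda D_\Lambda^\top)u=\lambda_2x+\lambda_1D_\Lambda\chi_\Lambda\qquad\text{if }\lambda_2>0.$$

When $\chi$ is the true sign vector, the relevant system is invertible and has size at most $m$. By Cramer's rule, the signs of $O(p)$ polynomials of bounded degree in $(D,w)$ decide whether $\chi$ is the true sign vector at $z_i$, and whether the prediction then exceeds $y_i$.

For the Lasso, only the $O(p^m)$ candidates with $|\Lambda|\le m$ can occur. For the elastic net, the list of $O(p^m)$ candidates depends on the oriented matroid of the arrangement. This is determined by the signs of the $O(p^{m+1})$ minors of the matrix with rows $(d_j^\top,\pm\lambda_1)$ and $(0,1)$ [19]. By Warren's bound, there are $p^{O(p)}$ possible lists.

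Applying Warren's bound to each list shows that, in both cases, the predictors realize at most $(Np)^{O(p)}$ patterns, for $p\ge2$. Their pseudo-dimension is therefore $O(p\log p)$.

Now apply [18] on a fixed cube inside $B$. Functions in $W^{r,\infty}$ of this cube extend to $\mathbb R^n$ with comparable norm, so an error of at most $\varepsilon$ on all of $\mathcal F_r$ requires $\varepsilon\gtrsim(p\log p)^{-r/n}$. Hence $p\gtrsim\varepsilon^{-n/r}/\log(1/\varepsilon)$. ∎
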